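# Every Conflict Counts: ABox Abduction without Fresh Individuals under Brave, AR and IAR Semantics in $\mathcal{EL}_\bot$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abduction under repair semantics asks which assertions would make an observation follow from an inconsistent knowledge base. Haak, Koopmann, Mahmood and Turhan classified many combinations of requirements on such hypotheses in $\mathcal{EL}_\bot$. We complete the classification in their setting: the observation is a concept assertion, and hypotheses are flat ABoxes without fresh individuals. Verifying that a hypothesis introduces the fewest conflicts is $\mathsf{coNP}^{\mathsf{PP}}$-complete for brave hypotheses and for non-trivial or signature-restricted AR-hypotheses. Verifying subset-minimal conflict-confining AR-hypotheses is $\mathsf{DP}$-complete. We also classify all combinations under IAR semantics. With one exception, which becomes tractable, every lower bound already holds for a fixed TBox. Finally, we classify the propositional Horn fragment.

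## 1. Introduction

A user who expects an answer from a knowledge base and does not get it will want to know what is missing. ABox abduction responds with a *hypothesis*, a set of assertions whose addition yields the answer. Under classical semantics, this task has been studied for several ontology languages [3, 4]. Real data, however, often contradicts the ontology. One then reasons over *repairs*, the maximal consistent parts of the data [5, 6, 7]. An assertion may be accepted if it follows from some repair (*brave* semantics), from each repair (*AR*), or from their intersection (*IAR*).

A hypothesis can add contradictions of its own. Sometimes every informative hypothesis does, and it is natural to prefer one that adds few.

**Example 1.** A TBox on server failures contains

$$\begin{aligned}
&\mathit{Overheated}\sqsubseteq \mathit{Down}, &&\mathit{Overheated}\sqcap\mathit{Cool}\sqsubseteq\bot, &&\mathit{FanOn}\sqcap\mathit{FanOff}\sqsubseteq\bot,\\
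&\mathit{Unpowered}\sqsubseteq \mathit{Down}, &&\mathit{Unpowered}\sqcap\mathit{FanOn}\sqsubseteq\bot, &&\mathit{Unpowered}\sqcap\mathit{LightOn}\sqsubseteq\bot .
\end{aligned}$$

Sensors report $\mathit{FanOn}(a)$, $\mathit{FanOff}(a)$, $\mathit{LightOn}(a)$ and $\mathit{Cool}(a)$, and we observe $\mathit{Down}(a)$. Both $\{\mathit{Overheated}(a)\}$ and $\{\mathit{Unpowered}(a)\}$ are brave hypotheses. Their sets of new conflicts are incomparable under inclusion. Counting separates them: the first adds one conflict and the second adds two.

| Semantics | Properties $\mathcal P$ | Existence | Verification | $\subseteq$-min. | $\le$-min. | $\subseteq_c$-min. | $\le_c$-min. |
|---|---|---|---|---|---|---|---|
| Brave | ∅ | in P | NP | DP | NP | Π₂ᵖ | **coNPᴾᴾ** |
| Brave | {nt}, {sig}, {nt, sig} | NP | NP | DP | DP | Π₂ᵖ | **coNPᴾᴾ** |
| Brave | cc ∈ $\mathcal P$ | Σ₂ᵖ | DP | DP | Π₂ᵖ | DP | DP |
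| AR | ∅ | coNP | coNP | Π₂ᵖ | coNP | coNP | coNP |
| AR | {nt}, {sig}, {nt, sig} | Σ₂ᵖ | coNP | Π₂ᵖ | Π₂ᵖ | Π₂ᵖ | **coNPᴾᴾ** |
| AR | {cc} | coNP | coNP | **DP** | coNP | coNP | coNP |
| AR | $\mathcal P$ ⊋ {cc} | Σ₂ᵖ | coNP | **DP** | **Π₂ᵖ** | coNP | coNP |
| IAR | ∅, {cc} | **coNP** | **coNP** | **DP** | **coNP** | **coNP** | **coNP** |
| IAR | all others | **Σ₂ᵖ** | **coNP** | **DP** | **Π₂ᵖ** | **coNP** | **coNP** |

*Table 1: Complexity in $\mathcal{EL}_\bot$ without fresh individuals. The last four columns concern verification of minimal hypotheses. All entries except "in P" are completeness results. Bold entries were not determined in [1, 2]. The table also gives the data complexity, except that brave existence for $\mathcal P=\{\mathsf{nt}\}$ is then in P.*

Du, Wang and Shen [8] studied abduction under IAR semantics for hypotheses that are *conflict-confining* (cc), meaning that they add no conflict. Haak, Koopmann, Mahmood and Turhan [1] analysed brave and AR semantics. They also considered *non-triviality* (nt), *signature restrictions* (sig), and minimality of the hypothesis ($\subseteq$, $\le$) or of its conflicts ($\subseteq_c$, $\le_c$). Their follow-up [2], the work closest to this paper, combines these requirements in $\mathcal{EL}_\bot$. All bounds obtained there lie within the second level of the polynomial hierarchy. They concern combined complexity, and the second-level reductions write the input formula into the TBox.

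That work leaves four questions about $\mathcal{EL}_\bot$ open:

1. minimising the *number* of conflicts, which is also the one empty entry in the table of [1];
2. the gap between $\mathsf{coNP}$ and $\Pi_2^p$ for $\subseteq$-minimal conflict-confining AR-hypotheses;
3. IAR semantics;
4. the propositional Horn fragment.

We answer all four and strengthen the lower bounds to fixed TBoxes, as summarised in Table 1 and Theorem 13.

A connection to counting was anticipated in [1, 2]. Counting minimal inconsistent sets and minimal justifications is known to be hard [9, 10]. The additional difficulty here is that a competing hypothesis may assert any auxiliary concept of a reduction. With a fixed TBox, it may even rewire the encoded instance. Our constructions use the minimality of conflicts to make such changes expensive or impossible.

## 2. Preliminaries

$\mathcal{EL}_\bot$ concepts are built from concept names, $\top$ and $\bot$ using $\sqcap$ and $\exists r.C$. A TBox $\mathcal T$ is a finite set of concept inclusions, which we assume satisfiable. An ABox is a finite set of *flat* assertions $A(a)$ and $r(a,b)$, where $A$ is a concept name. Consistency of a knowledge base (KB) and entailment of assertions are decidable in polynomial time [11].

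Hardness refers to polynomial-time many-one reductions. Deciding whether one circuit is satisfiable and another is not is $\mathsf{DP}$-complete. We use $\mathsf P^{\#\mathsf P}=\mathsf P^{\mathsf{PP}}$. This class contains the polynomial hierarchy [12], so a $\mathsf{coNP}^{\mathsf{PP}}$-hard problem lies outside the hierarchy unless the hierarchy collapses.

### 2.1. Repair Semantics

The TBox is left implicit when it is clear. A *repair* of an ABox $\mathcal B$ is a maximal consistent subset, and a *conflict* is a minimal inconsistent subset. We write $\mathrm{Conf}(\mathcal B)$ for the set of conflicts. An assertion of $\mathcal B$ is *free* if it lies in no conflict, and $\mathrm{Free}(\mathcal B)$ is the set of free assertions. We use two elementary facts throughout.

- If $\mathcal B\subseteq\mathcal B'$, the conflicts of $\mathcal B$ are the conflicts of $\mathcal B'$ that are contained in $\mathcal B$.
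- An assertion $\beta\in\mathcal B$ is not free iff some consistent subset of $\mathcal B$ becomes inconsistent when $\beta$ is added, iff some repair omits $\beta$. Hence $\mathrm{Free}(\mathcal B)$ is the intersection of the repairs.

We write $\mathcal B\models_{\mathrm{Brave}}\alpha$ if some repair entails $\alpha$, $\mathcal B\models_{\mathrm{AR}}\alpha$ if all repairs do, and $\mathcal B\models_{\mathrm{IAR}}\alpha$ if $\mathrm{Free}(\mathcal B)$ does. IAR entailment implies AR entailment. For concept assertions, brave entailment is in $\mathsf{NP}$ and the other two are in $\mathsf{coNP}$ [5, 13]. To refute an IAR entailment, guess at most $|\mathcal B|$ conflicts and check that the assertions outside them do not entail $\alpha$.

### 2.2. ABox Abduction for Inconsistent KBs

The following notions come from [1, 2]. We add IAR to the admissible semantics.

**Definition 2.** Let $\mathcal S\in\{\mathrm{Brave},\mathrm{AR},\mathrm{IAR}\}$. An *$\mathcal S$-abduction problem* consists of an inconsistent KB $\mathcal K=\langle\mathcal T,\mathcal A\rangle$ and a concept assertion $\alpha$ with $\mathcal A\not\models_{\mathcal S}\alpha$. An *$\mathcal S$-hypothesis* is an ABox $\mathcal H$ over the individuals of $\mathcal K$ and $\alpha$ with $\mathcal A\cup\mathcal H\models_{\mathcal S}\alpha$. Put
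$$\mathrm{New}(\mathcal H)=\mathrm{Conf}(\mathcal A\cup\mathcal H)\setminus\mathrm{Conf}(\mathcal A).$$
An ABox $\mathcal H$ has property

- $\mathsf{nt}$ if $\alpha\notin\mathcal H$;
- $\mathsf{sig}$ if all its concept, role and individual names belong to a set $\Sigma$ given with the input;
- $\mathsf{cc}$ if $\mathrm{New}(\mathcal H)=\emptyset$.

For $\mathcal P\subseteq\{\mathsf{nt},\mathsf{sig},\mathsf{cc}\}$, a *$\mathcal P$-hypothesis* is an $\mathcal S$-hypothesis with all properties in $\mathcal P$.

**Definition 3.** A $\mathcal P$-hypothesis $\mathcal H$ is *$\subseteq$-, $\le$-, $\subseteq_c$-* or *$\le_c$-minimal* if no $\mathcal P$-hypothesis $\mathcal H'$ satisfies, respectively,
$$\mathcal H'\subsetneq\mathcal H,\qquad |\mathcal H'|<|\mathcal H|,\qquad \mathrm{New}(\mathcal H')\subsetneq\mathrm{New}(\mathcal H),\qquad |\mathrm{New}(\mathcal H')|<|\mathrm{New}(\mathcal H)|.$$
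*Existence* asks whether there is a $\mathcal P$-hypothesis. *Verification* asks whether a given ABox is one, or is a minimal one.

As in [1], the input is promised to be an abduction problem. In *combined complexity*, everything is part of the input. In *data complexity*, the TBox is fixed, and hardness means hardness for some TBox.

The map $\mathrm{New}$ is monotone, and all three properties pass to subsets. Assertions whose concept or role name occurs in neither $\mathcal K$ nor $\alpha$ affect neither the conflicts nor the entailment of $\alpha$. It therefore suffices to guess hypotheses of polynomial size.

## 3. Complexity Results for All Combinations of Properties

Our main result is the following. Theorems 8–12 prove it column by column, using constructions given in full in the appendix.

**Theorem 4.** *For abduction in $\mathcal{EL}_\bot$ as in Definitions 2 and 3, Table 1 gives the combined complexity of existence and verification for each of the three semantics, each set $\mathcal P$ and each minimality criterion. The data complexity is the same, except that brave existence for $\mathcal P=\{\mathsf{nt}\}$ is in $\mathsf P$ for every fixed TBox.*

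We begin with three structural facts. In general, enlarging an AR-hypothesis can destroy the entailment. This cannot happen inside a conflict-confining ABox.

**Lemma 5.** *Let $\mathcal H$ be a conflict-confining $\mathcal S$-hypothesis and $\mathcal H'\subseteq\mathcal H''\subseteq\mathcal H$. If $\mathcal H'$ is an $\mathcal S$-hypothesis, then so is $\mathcal H''$.*

*Proof.* Let $\mathcal G\subseteq\mathcal H$. All conflicts of $\mathcal A\cup\mathcal G$ lie in $\mathcal A$, so a subset of $\mathcal A\cup\mathcal G$ is consistent iff its intersection with $\mathcal A$ is. The repairs of $\mathcal A\cup\mathcal G$ are thus the sets $\mathcal R\cup(\mathcal G\setminus\mathcal A)$ for repairs $\mathcal R$ of $\mathcal A$. These sets and their intersection grow with $\mathcal G$. ∎

**Lemma 6.** *Every IAR-hypothesis contains a conflict-confining IAR-hypothesis.*

*Proof.* Given $\mathcal H$, let $\mathcal F=\mathrm{Free}(\mathcal A\cup\mathcal H)$ and $\mathcal H'=\mathcal H\cap\mathcal F$. Each conflict of $\mathcal A\cup\mathcal H'$ is a conflict of $\mathcal A\cup\mathcal H$. It therefore avoids $\mathcal F$ and lies in $\mathcal A$. As $\mathcal F\subseteq\mathcal A\cup\mathcal H'$, we also get $\mathcal F\subseteq\mathrm{Free}(\mathcal A\cup\mathcal H')$. ∎

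The third fact extends the argument of [1, Lemma 10].

**Lemma 7.** *If every repair of $\mathcal A\cup\mathcal H$ entails all assertions of an ABox $\mathcal B$, then no conflict of $\mathcal A\cup\mathcal B$ meets $\mathcal B$. In particular, if an AR- or IAR-abduction problem has a hypothesis, then $\{\alpha\}$ is a conflict-confining one.*

*Proof.* Suppose a conflict $\mathcal C$ meets $\mathcal B$. Then $\mathcal C\setminus\mathcal B$ is a consistent subset of $\mathcal A$ and extends to a repair of $\mathcal A\cup\mathcal H$. Any model of this repair satisfies $\mathcal B$, and hence $\mathcal C$, a contradiction. For the second statement, take $\mathcal B=\{\alpha\}$. ∎

Under brave semantics, a hypothesis exists iff $\{\alpha\}$ is consistent, and then $\{\alpha\}$ is one [1, Proposition 9].

### 3.1. Existence

**Theorem 8.** *Existence of $\mathcal P$-hypotheses has the following complexity.*

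1. *Under brave semantics, it is in $\mathsf P$ if $\mathcal P=\emptyset$, $\Sigma_2^p$-complete if $\mathsf{cc}\in\mathcal P$, and $\mathsf{NP}$-complete otherwise.*
2. *Under AR and IAR semantics, it is $\mathsf{coNP}$-complete if $\mathcal P\subseteq\{\mathsf{cc}\}$, and $\Sigma_2^p$-complete otherwise.*

*This holds in combined and data complexity, except that the brave case with $\mathcal P=\{\mathsf{nt}\}$ is in $\mathsf P$ in data complexity.*

*Proof.* Conflicts can be recognised in polynomial time, so $\mathsf{cc}$ is a $\mathsf{coNP}$ property. Guessing a hypothesis and checking it with an $\mathsf{NP}$ oracle gives $\Sigma_2^p$. Under brave semantics without $\mathsf{cc}$, we can also guess the witnessing repair, which gives $\mathsf{NP}$. In the $\mathsf P$ and $\mathsf{coNP}$ cases, it suffices to test $\{\alpha\}$.

For fixed TBoxes, Propositions 19 and 20 give $\Sigma_2^p$-hardness. Proposition 16 gives $\mathsf{coNP}$-hardness, and $\mathsf{NP}$-hardness when $\mathsf{sig}\in\mathcal P$.

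The remaining case, brave semantics with $\mathcal P=\{\mathsf{nt}\}$, is $\mathsf{NP}$-hard in combined complexity by [1, Theorem 24]. For its data complexity, let $\alpha=A(a)$, and suppose $\mathcal K$ and $\alpha$ mention $k$ individuals. A non-trivial hypothesis exists iff some consistent ABox over these individuals entails $\alpha$ without containing it. Indeed, such an ABox is itself a hypothesis. Conversely, the repair witnessing a non-trivial hypothesis cannot contain $\alpha$, since otherwise $\alpha\in\mathcal A$ and $\mathcal A\models_{\mathrm{Brave}}\alpha$.

For fixed $\mathcal T$, this condition depends only on $A$ and $k$. It is monotone in $k$ and fails if $A$ does not occur in $\mathcal T$. It is therefore decided by a fixed table holding one threshold in $\mathbb N\cup\{\infty\}$ for each concept name of $\mathcal T$. ∎

### 3.2. Verification

All theorems of this subsection hold in both combined and data complexity.

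**Theorem 9.** *Under brave semantics, verification of $\mathcal P$-hypotheses is $\mathsf{DP}$-complete if $\mathsf{cc}\in\mathcal P$, and $\mathsf{NP}$-complete otherwise. Under AR and IAR semantics, it is $\mathsf{coNP}$-complete.*

*Proof.* We need one entailment test, polynomial-time syntactic checks and possibly the $\mathsf{coNP}$ test for $\mathsf{cc}$. Hardness is shown in Proposition 16. ∎

#### Adding Minimality Criteria

The next theorem closes the gap in [2, Theorem 15].

**Theorem 10.** *Verification of $\subseteq$-minimal $\mathcal P$-hypotheses is $\Pi_2^p$-complete if $\mathcal S=\mathrm{AR}$ and $\mathsf{cc}\notin\mathcal P$. It is $\mathsf{DP}$-complete in all other cases.*

*Proof.* Universally guessing a proper subset gives $\Pi_2^p$.

Brave entailment is monotone in the ABox. A brave $\mathcal P$-hypothesis $\mathcal H$ is therefore minimal iff no $\mathcal H\setminus\{\beta\}$ with $\beta\in\mathcal H$ is a hypothesis. This is a $\mathsf{coNP}$ condition, and Theorem 9 then gives $\mathsf{DP}$.

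Now let $\mathcal S=\mathrm{IAR}$, or let $\mathcal S=\mathrm{AR}$ and $\mathsf{cc}\in\mathcal P$. By Lemmas 5 and 6, $\mathcal H$ is a $\subseteq$-minimal $\mathcal P$-hypothesis iff

1. it is a conflict-confining $\mathcal P$-hypothesis, and
2. no $\mathcal H\setminus\{\beta\}$ with $\beta\in\mathcal H$ is a hypothesis.

The first condition is in $\mathsf{coNP}$. The second is a conjunction of $|\mathcal H|$ non-entailments and hence in $\mathsf{NP}$.

Hardness is shown in Propositions 16 and 21. ∎

**Theorem 11.** *Verification of $\le$-minimal $\mathcal P$-hypotheses has the following complexity.*

1. *Under brave semantics, it is $\mathsf{NP}$-complete if $\mathcal P=\emptyset$, $\Pi_2^p$-complete if $\mathsf{cc}\in\mathcal P$, and $\mathsf{DP}$-complete otherwise.*
2. *Under AR and IAR semantics, it is $\mathsf{coNP}$-complete if $\mathcal P\subseteq\{\mathsf{cc}\}$, and $\Pi_2^p$-complete otherwise.*

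*Proof.* Universally guessing a smaller hypothesis gives $\Pi_2^p$. Under brave semantics without $\mathsf{cc}$, the existence of a smaller $\mathcal P$-hypothesis is in $\mathsf{NP}$, which gives $\mathsf{DP}$. In the $\mathsf{NP}$ and $\mathsf{coNP}$ cases, $\{\alpha\}$ is a $\mathcal P$-hypothesis whenever one exists, while $\emptyset$ never is. Minimality then means having size one. Hardness is shown in Propositions 16, 19 and 20. ∎

We come to conflict-minimality. Call $(\mathcal S,\mathcal P)$ *conflict-prone* if $\mathsf{cc}\notin\mathcal P$ and either $\mathcal S=\mathrm{Brave}$, or $\mathcal S=\mathrm{AR}$ and $\mathcal P\neq\emptyset$.

**Theorem 12.** *If $(\mathcal S,\mathcal P)$ is conflict-prone, verification is $\Pi_2^p$-complete for $\subseteq_c$-minimal and $\mathsf{coNP}^{\mathsf{PP}}$-complete for $\le_c$-minimal $\mathcal P$-hypotheses. Otherwise, both problems are $\mathsf{DP}$-complete under brave semantics and $\mathsf{coNP}$-complete under AR and IAR semantics.*

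*Proof.* Suppose $(\mathcal S,\mathcal P)$ is not conflict-prone. If a $\mathcal P$-hypothesis exists, then a conflict-confining one exists. This is immediate if $\mathsf{cc}\in\mathcal P$, and follows from Lemma 6 or 7 otherwise. Both kinds of minimality thus amount to $\mathsf{cc}$, and Theorem 9 applies.

In the conflict-prone case, check that $\mathcal H$ is a $\mathcal P$-hypothesis and universally guess a competitor $\mathcal H'$. An $\mathsf{NP}$ oracle decides whether $\mathcal H'$ is a $\mathcal P$-hypothesis. Membership in $\mathrm{New}(\mathcal H)$ and $\mathrm{New}(\mathcal H')$ is decidable in polynomial time. Hence an $\mathsf{NP}$ oracle decides both inclusions between these sets, and a $\#\mathsf P$ oracle returns their sizes. This gives the upper bounds.

Hardness is shown in Proposition 19. There, each assignment $\xi$ to the first block of inputs of a circuit yields a hypothesis with one new conflict per satisfying extension of $\xi$. Any $\mathcal P$-hypothesis that avoids choosing an assignment must contain an assertion that creates exponentially many conflicts. ∎

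### 3.3. The Propositional Horn Fragment

An abduction problem is *propositional* if it has one individual and no role names.

**Theorem 13.** *Table 1 also gives the combined complexity for propositional problems, with the following exceptions.*

1. *Brave existence for $\mathcal P=\{\mathsf{nt}\}$ is in $\mathsf P$.*
2. *IAR existence for $\mathcal P=\{\mathsf{nt}\}$ and $\mathcal P=\{\mathsf{nt},\mathsf{cc}\}$ is $\mathsf{coNP}$-complete.*

Most lower bounds follow by grounding our fixed TBoxes. The exceptions arise because it suffices to try the left-hand sides of axioms as hypotheses. The proof is in Appendix A.7.

## 4. Conclusion and Outlook

Without fresh individuals, the number of conflicts is the only criterion considered here that takes abduction in $\mathcal{EL}_\bot$ beyond the polynomial hierarchy, assuming that the hierarchy does not collapse. It does so exactly in the conflict-prone cases. Under IAR semantics, every problem has the complexity of its conflict-confining AR counterpart, in both combined and data complexity.

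Our fixed TBoxes are recursive. It remains open which individual TBoxes admit easier abduction. Combinations of properties in DL-Lite, raised in [2], are also not treated here.

## References

[1] A. Haak, P. Koopmann, Y. Mahmood, A.-Y. Turhan. ABox abduction for inconsistent knowledge bases under repair semantics. arXiv:2605.01341, 2026.

[2] A. Haak, P. Koopmann, Y. Mahmood, A.-Y. Turhan. The more the merrier: Combining properties for ABox abduction under repair semantics in $\mathcal{EL}_\bot$. arXiv:2606.19197, 2026.

[3] D. Calvanese, M. Ortiz, M. Šimkus, G. Stefanoni. Reasoning about explanations for negative query answers in DL-Lite. JAIR 48, 2013.

[4] P. Koopmann. Signature-based abduction with fresh individuals and complex concepts for description logics. IJCAI 2021.

[5] M. Bienvenu, C. Bourgaux. Inconsistency-tolerant querying of description logic knowledge bases. Reasoning Web 2016.

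[6] D. Lembo, M. Lenzerini, R. Rosati, M. Ruzzi, D. F. Savo. Inconsistency-tolerant semantics for description logics. RR 2010.

[7] M. Bienvenu, R. Rosati. Tractable approximations of consistent query answering for robust ontology-based data access. IJCAI 2013.

[8] J. Du, K. Wang, Y.-D. Shen. Towards tractable and practical ABox abduction over inconsistent description logic ontologies. AAAI 2015.

[9] M. Thimm, J. P. Wallner. On the complexity of inconsistency measurement. Artificial Intelligence 275, 2019.

[10] R. Peñaloza, B. Sertkaya. Understanding the complexity of axiom pinpointing in lightweight description logics. Artificial Intelligence 250, 2017.

[11] F. Baader, S. Brandt, C. Lutz. Pushing the $\mathcal{EL}$ envelope. IJCAI 2005.

[12] S. Toda. PP is as hard as the polynomial-time hierarchy. SIAM Journal on Computing 20, 1991.

[13] R. Rosati. On the complexity of dealing with inconsistency in description logic ontologies. IJCAI 2011.

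[14] M. L. Littman, J. Goldsmith, M. Mundhenk. The computational complexity of probabilistic planning. JAIR 9, 1998.

## A. Technical Appendix

If $\mathsf{sig}\in\mathcal P$, then $\Sigma$ consists of all names of the instance except the concept name $Q$, unless stated otherwise. For an observation $Q(o)$, every $\mathcal P$-hypothesis is therefore non-trivial whenever $\mathcal P\not\subseteq\{\mathsf{cc}\}$.

We reason by forward chaining. An ABox is inconsistent iff exhaustive application of the axioms derives $\bot$. Otherwise, it entails exactly the derived assertions. All right-hand sides below are concept names or $\bot$, except for $\exists v.\top$ in A.5. That concept creates an anonymous $v$-successor with no concept names and no successors, to which none of our axioms applies.

### A.1. Encoding Circuits

A *circuit* $\varphi$ has inputs $x_1,\dots,x_n,y_1,\dots,y_m$ with $m\geq1$, binary NAND gates, and an output gate $o$. We require that every input and gate has a path to $o$. This can be ensured by conjoining tautologies and deleting unused gates. For $\xi\in\{0,1\}^n$, let
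$$f(\xi)=|\{\eta\in\{0,1\}^m:\varphi(\xi,\eta)=1\}|.$$
We write $\mathbf 0$ and $\mathbf 1$ for the constant assignments.

**Lemma 14.** *For circuits with $n\ge1$:*

- *(a) Deciding whether $f(\mathbf 0)\le f(\xi)$ for all $\xi$ is $\mathsf{coNP}^{\mathsf{PP}}$-hard.*
- *(b) Deciding whether $f$ has a zero is $\Sigma_2^p$-hard, even if $f(\mathbf 0)>0$.*
- *(c) Deciding whether $f$ has a zero with $\xi_1=1$ is $\Sigma_2^p$-hard, even if $f(\mathbf 0)=0$.*
- *(d) Deciding whether $f$ has a zero other than $\mathbf 1$ is $\Sigma_2^p$-hard, even if $f(\mathbf 0)>0=f(\mathbf 1)$.*

*Proof.* Let $\chi(x_2,\dots,x_n,y_1,\dots,y_m)$ be a formula. E-MAJSAT asks whether, for some assignment to the $x_i$, more than half of the assignments to the $y_j$ satisfy $\chi$. It is $\mathsf{NP}^{\mathsf{PP}}$-complete [14]. With "all" in place of "more than half", the problem is $\Sigma_2^p$-complete.

Take $\varphi=(x_1\wedge\neg\chi)\vee(\neg x_1\wedge y_1)$. If $\xi_1=0$, then $f(\xi)=2^{m-1}$. If $\xi_1=1$, then $f(\xi)$ counts the assignments falsifying $\chi$. This proves (a) and (b). For (c), take $x_1\wedge\neg\chi$.

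For (d), start from a circuit $\varphi$ as in (b) and take
$$(\neg x_{n+1}\wedge\varphi)\vee\big(x_{n+1}\wedge\neg(x_1\wedge\dots\wedge x_n)\big).$$
The zeros of its counting function are $\mathbf 1$ and the assignments $(\xi,0)$ with $f(\xi)=0$. ∎

Inputs and gates serve as individuals. As usual, two disjoint concepts $B_0,B_1$ represent truth values. The TBox $\mathcal T_{\mathrm{circ}}$ consists of
$$\exists\ell.B_u\sqcap\exists r.B_w\sqsubseteq B_{1-uw}\quad(u,w\in\{0,1\}),\qquad B_0\sqcap B_1\sqsubseteq\bot,\qquad E\sqcap B_1\sqsubseteq\bot .$$
The set $\mathcal W$ of *wires* contains $\ell(g,g')$ and $r(g,g'')$ for each gate $g$ with arguments $g',g''$. Define
$$\begin{aligned}
\mathcal A_\varphi&=\mathcal W\cup\{E(o)\}\cup\{B_0(y_j),B_1(y_j):1\le j\le m\},\\
\mathcal X_\xi&=\{B_{\xi_i}(x_i):1\le i\le n\},\\
\mathcal C_{\xi,\eta}&=\mathcal W\cup\{E(o)\}\cup\mathcal X_\xi\cup\{B_{\eta_j}(y_j):1\le j\le m\}.
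\end{aligned}$$
An *input pair* is a set $\{B_0(y_j),B_1(y_j)\}$.

**Lemma 15.** *With respect to $\mathcal T_{\mathrm{circ}}$, the conflicts of $\mathcal A_\varphi\cup\mathcal X_\xi$ are the input pairs and the $f(\xi)$ sets $\mathcal C_{\xi,\eta}$ with $\varphi(\xi,\eta)=1$. Some consistent subset entails $B_1(o)$ iff $f(\xi)>0$.*

*Proof.* Input pairs are inconsistent. A subset $\mathcal B$ without an input pair lies in some $\mathcal C_{\xi,\eta}$. By induction on the circuit, $\mathcal B$ derives $B_u(g)$ iff $g$ has value $u$ under $(\xi,\eta)$ and $\mathcal B$ contains all wires and input values of the subcircuit at $g$. In particular, no individual receives both values. The subcircuit at $o$ is the whole circuit. So $\mathcal B$ derives $B_1(o)$ iff $\varphi(\xi,\eta)=1$ and $\mathcal B\supseteq\mathcal C_{\xi,\eta}\setminus\{E(o)\}$. It is inconsistent iff, in addition, $E(o)\in\mathcal B$. ∎

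Every KB constructed below contains an input pair and is thus inconsistent.

### A.2. Constructions for NP, coNP and DP

Parts (i)–(iii) of the next proof adapt the reductions of [2, Theorems 12, 14 and 15] to our encoding.

**Proposition 16.** *The following hold for fixed TBoxes.*

- *(i) Every verification problem is $\mathsf{NP}$-hard under brave semantics and $\mathsf{coNP}$-hard under AR and IAR semantics. Brave existence is $\mathsf{NP}$-hard if $\mathsf{sig}\in\mathcal P$.*
- *(ii) Every brave verification problem with $\mathsf{cc}\in\mathcal P$ is $\mathsf{DP}$-hard.*
- *(iii) Verification of $\subseteq$-minimal $\mathcal P$-hypotheses is $\mathsf{DP}$-hard. So is verification of $\le$-minimal ones if $\mathcal P\not\subseteq\{\mathsf{cc}\}$.*
- *(iv) AR and IAR existence are $\mathsf{coNP}$-hard for $\mathcal P\subseteq\{\mathsf{cc}\}$.*

*Proof.* Take circuits $\varphi_1,\varphi_2$ with $n=0$ that share only the name $o$ of their output. Encode them with two copies of $\mathcal T_{\mathrm{circ}}$ over disjoint concept and role names, and let $\mathcal A=\mathcal A_{\varphi_1}\cup\mathcal A_{\varphi_2}$. Its repairs are the unions of a repair of each part.

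Under brave semantics, let $G_k$ be the $k$-th copy of $B_1$, and call $\varphi_k$ *good* if it is satisfiable. Under AR and IAR semantics, let $G_k$ be the $k$-th copy of $E$, and call $\varphi_k$ *good* if it is unsatisfiable. By Lemma 15, $\mathcal A\models_{\mathcal S}G_k(o)$ iff $\varphi_k$ is good. In (i)–(iii), the names $J,J',Q$ are fresh and the observation is $Q(o)$. It is not entailed, since $J(o)\notin\mathcal A$.

(i) Add $J\sqcap G_1\sqsubseteq Q$. The ABox $\{J(o)\}$ has all three properties and is a hypothesis iff $\varphi_1$ is good. In that case, it is minimal in all four senses. For existence, take $\Sigma=\{J,o\}$.

(ii) Add $J\sqcap G_2\sqsubseteq\bot$ as well. Then $\{J(o)\}$ is a brave hypothesis iff $\varphi_1$ is good, and conflict-confining iff $\varphi_2$ is not. If both hold, it is minimal in all four senses.

(iii) Instead add $J\sqcap J'\sqcap G_1\sqsubseteq Q$ and $G_2\sqsubseteq J'$. The ABox $\{J(o),J'(o)\}$ has all three properties and is a hypothesis iff $\varphi_1$ is good. Every non-trivial hypothesis contains $J(o)$, so the only possible smaller competitor is $\{J(o)\}$. This is a hypothesis iff both circuits are good.

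(iv) Use one circuit, the ABox $\mathcal A_\varphi\setminus\{E(o)\}$ and the observation $E(o)$. By Lemma 7, a $\mathcal P$-hypothesis exists iff $E(o)$ is free in $\mathcal A_\varphi$, that is, iff $\varphi$ is unsatisfiable. ∎

### A.3. Selecting an Assignment

From now on, $n\ge1$. Let $V$ stand for a concept name in A.4 and for $\exists v.\top$ in A.5. The TBox $\mathcal T_{\mathrm{sel}}$ consists of
$$B_1\sqcap\exists s.V\sqsubseteq V,\qquad B_0\sqcap D\sqcap\exists s.V\sqsubseteq V.$$
Write $x_0$ for $o$, and let $x_{n+1}$ be a new individual. Let $\tau$ be $V(x_{n+1})$ in A.4 and $v(x_{n+1},x_{n+1})$ in A.5. Define
$$\mathcal L=\{s(x_i,x_{i+1}):0\le i\le n\}\cup\{D(x_i):2\le i\le n\}\cup\{\tau\},$$
$$\mathcal H_\xi=\begin{cases}\mathcal X_\xi&\text{if }\xi_1=1,\\ \mathcal X_\xi\cup\{D(x_1)\}&\text{if }\xi_1=0.\end{cases}$$

A *shortcut* is an assertion outside $\mathcal A_\varphi\cup\mathcal L$ of the form $s(x_i,b)$, $\ell(x_i,b)$, or $V(x_i)$ (in A.5, $v(x_i,b)$), where $0\le i\le n$.

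The TBoxes of A.4 and A.5 extend $\mathcal T_{\mathrm{circ}}\cup\mathcal T_{\mathrm{sel}}$ only by axioms whose right-hand side is $\bot$ or a new concept name. Their ABoxes contain no shortcut and are disjoint from every $\mathcal H_\xi$. The next two lemmas apply to both.

**Lemma 17.** *The ABox $\mathcal L\cup\mathcal H_\xi$ entails $V(x_1)$ and $(\exists s.V)(o)$. Conversely, a consistent ABox $\mathcal R$ without shortcuts that entails one of these contains some $\mathcal H_\xi$.*

*Proof.* For the first statement, derive $V$ at $x_n,\dots,x_1$ in turn.

In $\mathcal R$, the only possible $s$-successor of $x_i$ is $x_{i+1}$, for $0\le i\le n$. So $V$ holds at $x_1$ in either case. If $V$ holds at $x_i$ with $1\le i\le n$, it was derived by $\mathcal T_{\mathrm{sel}}$. The axiom used requires $V$ at $x_{i+1}$ and some $B_u$ at $x_i$. Since $x_i$ has no $\ell$-successor, $B_u(x_i)\in\mathcal R$, and we put $\xi_i=u$. If $i=1$ and $u=0$, the axiom also requires $D(x_1)\in\mathcal R$. ∎

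**Lemma 18.** *Suppose that $\mathcal H_\xi$ is a $\mathcal P$-hypothesis whenever $f(\xi)=0$, and that every $\mathcal P$-hypothesis contains such an $\mathcal H_\xi$. Then existence is $\Sigma_2^p$-hard, and verification of $\le$-minimal $\mathcal P$-hypotheses is $\Pi_2^p$-hard.*

*Proof.* For existence, use Lemma 14(b). For circuits as in Lemma 14(c), $\mathcal H_{\mathbf 0}$ is a $\mathcal P$-hypothesis of size $n+1$. A smaller one exists iff $f$ has a zero with $\xi_1=1$. ∎

### A.4. Construction for Theorem 12 and the Brave Cases of Theorems 8 and 11

We make each shortcut create $2^m$ conflicts. Deriving $V$ in the intended way avoids this cost, because the resulting inconsistent sets already contain old conflicts. This contrast between asserting and deriving a concept is used in [1, 2] to simulate signatures by conflict-confinement. Here we amplify it and extend it to roles.

**Proposition 19.** *Let $\mathcal S=\mathrm{Brave}$, or let $\mathcal S=\mathrm{AR}$ and $\mathcal P\not\subseteq\{\mathsf{cc}\}$. The following hold for one fixed TBox.*

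1. *If $\mathsf{cc}\notin\mathcal P$, verification is $\mathsf{coNP}^{\mathsf{PP}}$-hard for $\le_c$-minimal and $\Pi_2^p$-hard for $\subseteq_c$-minimal $\mathcal P$-hypotheses.*
2. *If $\mathsf{cc}\in\mathcal P$, existence is $\Sigma_2^p$-hard, and verification of $\le$-minimal $\mathcal P$-hypotheses is $\Pi_2^p$-hard.*

*Proof.* Let $V$ be a concept name. Extend $\mathcal T_{\mathrm{circ}}\cup\mathcal T_{\mathrm{sel}}$ by
$$V\sqsubseteq F,\qquad \exists s.\top\sqsubseteq F,\qquad \exists\ell.\top\sqsubseteq F,\qquad \exists p.F\sqsubseteq F,$$
$$E\sqcap\exists p.F\sqsubseteq\bot,\tag{1}$$
$$\exists s.V\sqsubseteq Q,\qquad E\sqsubseteq Q.$$

Let $\Lambda_0=\{o\}$ and $\Lambda_{m+1}=\{x_0,\dots,x_n\}$, and let $\Lambda_1,\dots,\Lambda_m$ be disjoint sets of two new individuals each. Put
$$\mathcal A=\mathcal A_\varphi\cup\mathcal L\cup\{p(b,c):b\in\Lambda_k,\ c\in\Lambda_{k+1},\ 0\le k\le m\}.$$
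A *route* to $x_i$ is the set of $p$-assertions along a walk of length $m+1$ from $o$ through $\Lambda_1,\dots,\Lambda_m$ to $x_i$. Each of $x_0,\dots,x_n$ has $2^m$ routes. The observation is $V(x_1)$ under brave semantics and $Q(o)$ under AR semantics.

**Claim 1.** *If $\mathcal H$ contains a shortcut, then $|\mathrm{New}(\mathcal H)|\ge2^m$.*

Let $\beta\in\mathcal H$ be a shortcut with first argument $x_i$, and let $\pi$ be a route to $x_i$. In $\pi\cup\{\beta,E(o)\}$, the concept $F$ is derived at $x_i$ and propagates backwards along $\pi$, so (1) applies.

No subset of this set derives any $B_u$, so only (1) can yield $\bot$. This requires $E(o)$, the only source $\beta$ of $F$, and a non-empty $p$-walk from $o$ to $x_i$. Such a walk uses all of $\pi$, also when $x_i=o$. Each route therefore gives a different conflict, which is new because $\beta\notin\mathcal A$. ◁

**Claim 2.** *We have $\mathrm{New}(\mathcal H_\xi)=\{\mathcal C_{\xi,\eta}:\varphi(\xi,\eta)=1\}$. Every conflict of $\mathcal A\cup\mathcal H_\xi$ is an input pair or contains $E(o)$.*

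The assertions of $\mathcal H_\xi$ can contribute to $F$ only by deriving $V$ through $\mathcal T_{\mathrm{sel}}$. An individual at which this happens has an $s$-successor, so it satisfies $F$ anyway. Hence, if (1) applies in a set $\mathcal B\subseteq\mathcal A\cup\mathcal H_\xi$, it applies in $\mathcal B\cap\mathcal A$. By minimality, a conflict in which (1) applies lies in $\mathcal A$. It also contains $E(o)$.

Any other conflict derives $\bot$ by $\mathcal T_{\mathrm{circ}}$ alone and is listed in Lemma 15. Conversely, the sets listed there contain no $p$-assertion, so they remain conflicts. Finally, $\mathcal C_{\xi,\eta}\not\subseteq\mathcal A$ because $n\ge1$. ◁

**Claim 3.** *Every $\mathcal H_\xi$ is an $\mathcal S$-hypothesis with properties $\mathsf{nt}$ and $\mathsf{sig}$.*

The two properties are immediate. The set $\mathcal L\cup\mathcal H_\xi$ is consistent by Claim 2 and entails $V(x_1)$. This settles the brave case.

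For AR, let $\mathcal R$ be a repair of $\mathcal A\cup\mathcal H_\xi$. If $E(o)\in\mathcal R$, then $\mathcal R$ entails $Q(o)$. Otherwise, $\mathcal R\cup\mathcal L\cup\mathcal H_\xi$ contains neither $E(o)$ nor an input pair, and is consistent by Claim 2. By maximality, $\mathcal R\supseteq\mathcal L\cup\mathcal H_\xi$. So $\mathcal R$ entails $Q(o)$ by Lemma 17. ◁

**Claim 4.** *Every $\mathcal P$-hypothesis $\mathcal H$ contains a shortcut or some $\mathcal H_\xi$.*

Under brave semantics, apply Lemma 17 to a repair that entails $V(x_1)$.

Under AR semantics, $Q(o)\notin\mathcal H$. A route to $o$ together with $s(o,x_1)$ is consistent, and becomes inconsistent when $E(o)$ is added. So some repair of $\mathcal A\cup\mathcal H$ omits $E(o)$. This repair can derive $Q(o)$ only from $(\exists s.V)(o)$, and Lemma 17 applies. ◁

The argument for Claim 4, applied to $\mathcal H=\emptyset$, shows that $\mathcal A$ does not entail the observation. We have thus constructed an abduction problem.

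Suppose $\mathsf{cc}\notin\mathcal P$. Each $\mathcal H_\xi$ is a $\mathcal P$-hypothesis with exactly $f(\xi)\le2^m$ new conflicts. By Claims 1 and 4 and monotonicity of $\mathrm{New}$,
$$\min\{|\mathrm{New}(\mathcal H)|:\mathcal H\text{ is a }\mathcal P\text{-hypothesis}\}=\min_\xi f(\xi).$$
So $\mathcal H_{\mathbf 0}$ is $\le_c$-minimal iff $\mathbf 0$ minimises $f$. This is $\mathsf{coNP}^{\mathsf{PP}}$-hard by Lemma 14(a).

For $\subseteq_c$, take a circuit with $f(\mathbf 0)>0$. If $f(\xi)=0$, then $\mathrm{New}(\mathcal H_\xi)=\emptyset\subsetneq\mathrm{New}(\mathcal H_{\mathbf 0})$. Conversely, let $\mathcal H$ be a $\mathcal P$-hypothesis with $\mathrm{New}(\mathcal H)\subsetneq\mathrm{New}(\mathcal H_{\mathbf 0})$. It has fewer than $2^m$ new conflicts, so it contains some $\mathcal H_\xi$. Then $\mathrm{New}(\mathcal H_\xi)\subsetneq\mathrm{New}(\mathcal H_{\mathbf 0})$, and hence $\xi\ne\mathbf 0$. By Claim 2, these two sets of conflicts are disjoint, which forces $f(\xi)=0$. Thus $\mathcal H_{\mathbf 0}$ is $\subseteq_c$-minimal iff $f$ has no zero, and Lemma 14(b) applies.

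If $\mathsf{cc}\in\mathcal P$, Claims 1–4 establish the assumptions of Lemma 18. ∎

### A.5. Construction for the AR and IAR Cases of Theorems 8 and 11

If conflicts are neither forbidden nor minimised, making shortcuts expensive is not enough. We now let every shortcut put an indispensable assertion into a conflict.

**Proposition 20.** *Let $\mathcal S\in\{\mathrm{AR},\mathrm{IAR}\}$ and $\mathcal P\not\subseteq\{\mathsf{cc}\}$. For one fixed TBox, existence is $\Sigma_2^p$-hard, and verification of $\le$-minimal $\mathcal P$-hypotheses is $\Pi_2^p$-hard.*

*Proof.* Let $V=\exists v.\top$. Extend $\mathcal T_{\mathrm{circ}}\cup\mathcal T_{\mathrm{sel}}$ by
$$E\sqcap\exists s.V\sqsubseteq Q,\qquad M_0\sqcap M_1\sqsubseteq\bot,$$
$$M_u\sqcap\mathit{Last}\sqsubseteq U_u,\qquad M_u\sqcap\exists t.U_w\sqsubseteq U_{u+w}\qquad(u,w\in\{0,1\},\ u+w\le1),$$
$$E\sqcap U_1\sqcap\exists q.(\exists\rho.M_1\sqcap\exists\bar\rho.M_1)\sqsubseteq\bot\qquad(\rho\in\{\ell,s,v\}),\tag{2}$$
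where $\bar\ell,\bar s,\bar v$ are new role names.

List the individuals of $\mathcal A_\varphi\cup\mathcal L$ as $c_1=o,c_2,\dots,c_k$. The ABox $\mathcal A$ extends $\mathcal A_\varphi\cup\mathcal L$ by

- $M_0(c)$, $M_1(c)$ and $q(o,c)$ for every individual $c$;
- $t(c_j,c_{j+1})$ for $1\le j<k$, and $\mathit{Last}(c_k)$;
- $\bar\rho(b,c)$ for all $\rho\in\{\ell,s,v\}$ and individuals $b,c$ with $\rho(b,c)\notin\mathcal A_\varphi\cup\mathcal L$.

The observation is $Q(o)$. A *marker pair* is a set $\{M_0(c),M_1(c)\}$.

**Claim 5.** *If an ABox $\mathcal H$ over $c_1,\dots,c_k$ contains a shortcut, then $E(o)$ is not free in $\mathcal A\cup\mathcal H$.*

The shortcut has the form $\rho(b,c)$ with $\bar\rho(b,c)\in\mathcal A$. Take these two assertions, $q(o,b)$, all $t$-assertions, $\mathit{Last}(c_k)$, $M_1(c)$, and $M_0(c')$ for all $c'\ne c$. This set contains no marker pair and no assertion of $E$, $B_0$ or $B_1$, so it is consistent. It derives $U_1(o)$, and adding $E(o)$ triggers (2). ◁

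**Claim 6.** *The conflicts of $\mathcal A\cup\mathcal H_\xi$ are the marker pairs and the sets listed in Lemma 15.*

It suffices to show that (2) never applies in a subset $\mathcal B$ without a marker pair. By downward induction on $j$, if $\mathcal B$ derives $U_w(c_j)$, then each of $c_j,\dots,c_k$ carries exactly one marker, and exactly $w$ of them carry $M_1$.

Axiom (2) can apply only at $o=c_1$, and then exactly one individual $c$ carries $M_1$. Anonymous elements carry no marker. So $\mathcal B$ contains both $\rho(b,c)$ and $\bar\rho(b,c)$ for some $b$. This contradicts the definition of $\mathcal A$, since $\mathcal H_\xi$ has no role assertions. ◁

If $f(\xi)=0$, Claim 6 shows that all of $\{E(o)\}\cup\mathcal L\cup\mathcal H_\xi$ is free. Hence $\mathcal H_\xi$ is an IAR- and AR-hypothesis with all three properties.

Conversely, let $\mathcal H$ be a $\mathcal P$-hypothesis under either semantics. Then $Q(o)\notin\mathcal H$, and every repair of $\mathcal A\cup\mathcal H$ entails $Q(o)$. So every repair contains $E(o)$ and entails $(\exists s.V)(o)$. By Claim 5, $\mathcal H$ has no shortcut, and by Lemma 17 it contains some $\mathcal H_\xi$. As $E(o)$ is free, Claim 6 gives $f(\xi)=0$.

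The same argument with $\mathcal H=\emptyset$ shows $\mathcal A\not\models_{\mathcal S}Q(o)$. Lemma 18 completes the proof. ∎

### A.6. Construction for Theorem 10

As in [1, Theorem 31], hardness comes from the non-monotonicity of AR entailment.

**Proposition 21.** *Let $\mathcal S=\mathrm{AR}$ and $\mathsf{cc}\notin\mathcal P$. For one fixed TBox, verification of $\subseteq$-minimal $\mathcal P$-hypotheses is $\Pi_2^p$-hard.*

*Proof.* Extend $\mathcal T_{\mathrm{circ}}$ by
$$B_1\sqcap N\sqcap Z\sqsubseteq\bot,\qquad \exists q.(B_0\sqcap Z)\sqsubseteq Q,\qquad \exists q.(B_1\sqcap N)\sqsubseteq Q,\qquad B_0\sqsubseteq Q.$$
The observation is $Q(o)$, and
$$\mathcal A=(\mathcal A_\varphi\setminus\{E(o)\})\cup\{B_0(x_i),B_1(x_i),N(x_i),q(o,x_i):1\le i\le n\}.$$
Let $\mathcal Z_\xi=\{Z(x_i):\xi_i=1\}$.

If each input has at most one value, so has each gate. The conflicts of $\mathcal A\cup\mathcal Z_\xi$ are therefore the sets $\{B_0(z),B_1(z)\}$ for inputs $z$ and the sets $\{B_1(x_i),N(x_i),Z(x_i)\}$ with $\xi_i=1$. A repair keeps all role assertions and chooses one value for each $y_j$. Independently for each $x_i$, it keeps one of the following sets of concepts:

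- if $\xi_i=0$: $\{B_0,N\}$ or $\{B_1,N\}$;
- if $\xi_i=1$: $\{B_1,Z\}$, $\{B_1,N\}$ or $\{B_0,N,Z\}$.

In both lines, the first choice is the only one that does not yield $Q(o)$ through $q$. A repair that makes the first choice everywhere evaluates $\varphi(\xi,\eta)$ for its chosen $\eta$, and entails $Q(o)$ iff the value is $0$. Hence $\mathcal A\cup\mathcal Z_\xi\models_{\mathrm{AR}}Q(o)$ iff $f(\xi)=0$.

Take a circuit as in Lemma 14(d). Since $\mathcal Z_{\mathbf 0}=\emptyset$ and $f(\mathbf 0)>0$, we have an abduction problem. The ABox $\mathcal Z_{\mathbf 1}$ is a $\mathcal P$-hypothesis, and it is $\subseteq$-minimal iff $f$ has no zero other than $\mathbf 1$. ∎

### A.7. Proof of Theorem 13

The upper bounds of Table 1 are inherited. We transfer the lower bounds and then treat the exceptions.

*Grounding.* Consider an instance over a fixed TBox whose right-hand sides are concept names or $\bot$. Introduce a concept name $[\beta]$ for every assertion $\beta$ over its names, and represent $\beta$ by $[\beta](a)$ for a single individual $a$. Read each axiom as a Datalog rule, instantiate its variables with individuals in all possible ways, and write each ground rule as an inclusion between the names $[\beta]$.

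This takes polynomial time and introduces no auxiliary names. It gives a bijection between ABoxes that preserves inclusion, size, consistency and entailment. A signature is translated into $a$ together with the names $[\beta]$ of the assertions it permits. Propositions 16, 19 and 21 therefore also hold for propositional problems, with the TBox now part of the input.

*Replacing Proposition 20.* Let $\mathcal S\in\{\mathrm{AR},\mathrm{IAR}\}$ and $\mathcal P\not\subseteq\{\mathsf{cc}\}$. Take concept names $V,V'$, and ground the KB with ABox $\mathcal A_\varphi$ and TBox
$$\mathcal T_{\mathrm{circ}}\cup\{B_u\sqsubseteq V,\ B_u\sqsubseteq V':u\in\{0,1\}\}.$$
Add the axiom
$$[E(o)]\sqcap[V(x_1)]\sqcap[V'(x_1)]\sqcap\dots\sqcap[V(x_n)]\sqcap[V'(x_n)]\sqsubseteq Q,$$
and take the observation $Q(a)$. We identify assertions with their translations.

Assertions of $V$ and $V'$ lie in no conflict. By Lemma 15,
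$$\mathcal H^*=\{V(x_1),V'(x_1)\}\cup\{B_0(x_i):2\le i\le n\}$$
is a conflict-confining $\mathcal P$-hypothesis of size $n+1$. If $f(\xi)=0$, then $\mathcal X_\xi$ is one of size $n$.

Conversely, a non-trivial hypothesis $\mathcal H$ must keep $E(o)$ free and yield $V(x_i)$ and $V'(x_i)$ for all $i$. No assertion of $\mathcal A_\varphi$ has first argument $x_i$. So $\mathcal H$ contains some $B_u(x_i)$, or at least two assertions with first argument $x_i$. In particular, the observation is not already entailed. If $|\mathcal H|\le n$, or if $\mathcal H$ consists of assertions $B_u(x_i)$ only, then $\mathcal H$ contains some $\mathcal X_\xi$. Since $E(o)$ is free, $f(\xi)=0$.

Thus $\mathcal H^*$ is $\le$-minimal iff $f$ has no zero, which is $\Pi_2^p$-hard. If $\mathsf{sig}\in\mathcal P$, restricting $\Sigma$ to $a$ and the names $[B_u(x_i)]$ shows that existence is $\Sigma_2^p$-hard. AR existence for $\{\mathsf{nt}\}$ and $\{\mathsf{nt},\mathsf{cc}\}$ is $\Sigma_2^p$-hard by [1, Theorem 24] and [2, Theorem 10]. Their common reduction, given in [2], has one individual and no roles.

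*The exceptions.* Write the TBox as a set of Horn rules. A *candidate* is the body, viewed as an ABox, of a rule with head $\alpha$ whose body does not contain $\alpha$. If a consistent ABox entails $\alpha$ without containing it, then it entails a candidate, namely the body of the rule that first derives $\alpha$.

By the criterion in the proof of Theorem 8, a non-trivial brave hypothesis therefore exists iff some candidate is consistent. This is decidable in polynomial time.

Now let $\mathcal H$ be a non-trivial IAR-hypothesis. The set $\mathrm{Free}(\mathcal A\cup\mathcal H)$ does not contain $\alpha$, since otherwise $\alpha\in\mathrm{Free}(\mathcal A)$. So it entails a candidate $\mathcal B$. By Lemma 7, $\mathcal B$ is a non-trivial conflict-confining IAR-hypothesis. For $\mathcal P=\{\mathsf{nt}\}$ and $\mathcal P=\{\mathsf{nt},\mathsf{cc}\}$, existence is thus a disjunction of polynomially many $\mathsf{coNP}$ conditions, and lies in $\mathsf{coNP}$.

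For hardness, ground the IAR instance of Proposition 16(i). A non-trivial hypothesis requires $G_1(o)$ to be free in $\mathcal A$, and in that case $\{J(o)\}$ is a conflict-confining one. So a $\mathcal P$-hypothesis exists iff $\varphi_1$ is unsatisfiable. ∎
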